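\documentclass{amsart}
\usepackage{amsfonts,amsmath,amssymb,mathrsfs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\Z{\mathbb{Z}}
\def\T{\mathbb{T}}
\def\E{\mathbb{E}}
\def\M{\mathbf{M}}
\def\I{\mathbf{I}}
\def\G{\mathcal{G}}
\def\cN{\mathcal{N}}
\def\dd{\mathrm{d}}
\def\negl{\mathrm{negl}}
\def\oW{\overline{W}_2}
\def\oH{\overline{H}}

\begin{document}

\title[Gaussian mixtures from relaxations of polylogarithmic order]{Gaussian mixtures within a constant factor of the closest via relaxations of polylogarithmic order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lasserre has proposed a hierarchy of semidefinite relaxations for the Gaussian mixture that is closest in the distance $W_2$ to a probability measure $\mu$ on $\R^d$, when means and covariances range over a compact basic semi-algebraic set $S$. We fix $d$ and $S$, assume that the covariances in $S$ are nondegenerate, and write $\mathrm{OPT}$ for the optimal distance.
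(i) At an order polylogarithmic in $1/\varepsilon$, an explicit formula turns every feasible point of the relaxation into a true Gaussian mixture, with parameters within $1/\log(1/\varepsilon)$ of $S$. No rank condition is needed.
(ii) If $\mu$ is sub-Gaussian, the mixture obtained from an optimal solution is within $(3+o(1))\,\mathrm{OPT}+\varepsilon$ of $\mu$, although the value of the relaxation may still be zero.
(iii) If $\mu$ is any measure with finite second moment, and one uses the empirical moments of $N$ independent observations clipped at radius $\log N$, then an order polylogarithmic in $N$ gives the expected error $(3+o(1))\,\mathrm{OPT}+(\log N)^C/\sqrt N$. So the dimension does not affect the power of $N$. In contrast, for $d\geq5$ the mixture exactly closest to the sample can have an error of order at least $N^{-2/d}$.
The bounds in (ii) and (iii) also hold for the hierarchy based on total variation.
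\end{abstract}

\maketitle

\section{Introduction}

Fitting a Gaussian mixture with a prescribed number of components is a nonconvex problem. It becomes convex, but infinite-dimensional, if the unknown is an arbitrary mixing measure. For univariate mixtures with a common variance, Wu and Yang \cite{WY} showed that a small semidefinite program on moments, followed by a Gauss quadrature, gives a statistically optimal estimator. Their method relies on the fact that on an interval, truncated moment sequences have an exact semidefinite description. This tool is lost as soon as the parameter has several coordinates, hence already on the real line when the variances differ.

Lasserre \cite{Las} has proposed a method that applies in any dimension and to unequal covariances. He writes the search for the mixture closest to a measure $\mu$ in Wasserstein distance as a generalized moment problem, and proves that the associated Moment-SOS hierarchy converges. \DJ ura\v{s}inovi\'c, Lasserre and Magron \cite{DLM} have extended the method to other families and to total variation, and have run it on empirical moments.

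Three questions remain before this method can be compared with that of \cite{WY}. First, a relaxation returns pseudo-moments, and in \cite{Las,DLM} the recovery of a mixture is guaranteed only when a rank condition happens to hold. Second, convergence does not tell which order gives a good mixture. Third, the empirical measure of $N$ observations is at Wasserstein distance at least $cN^{-1/d}$ from every mixture in the model, so one may fear a curse of dimensionality. This paper answers the three questions, for a fixed dimension and up to powers of a logarithm.

\subsection*{Statement of the problem and contribution}

\paragraph{Statement of the problem}
Let $d'=d+d(d+1)/2$. For $\theta=(m,\Sigma)\in\R^{d'}$ with $\Sigma\succ0$, let $\cN_\theta$ denote both the Gaussian measure with mean $m$ and covariance $\Sigma$ and its density. The following assumption is in force throughout.

\begin{ass}\label{ass}
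The set $S=\{\theta:u_j(\theta)\geq0,\ j=1,\ldots,s\}$ is nonempty, the $u_j$ are polynomials, $u_1(\theta)=R^2-|\theta|^2$, and $\Sigma\succ0$ for all $(m,\Sigma)\in S$.
\end{ass}

Let $\G(S)$ be the set of mixtures $\int\cN_\theta\,\dd\phi(\theta)$, where $\phi$ is any probability measure on $S$. The problem is
\begin{equation}\label{exact}
\tau(\mu)\,=\,\min_{\nu\in\G(S)}W_2(\mu,\nu)^2 .
\end{equation}
Each moment $p_\alpha(\theta)=\int y^\alpha\,\dd\cN_\theta(y)$ is a polynomial of degree at most $|\alpha|$. With $d_j=\lceil\deg(u_j)/2\rceil$, the relaxation of order $k$ in \cite{Las} is
\begin{equation}\label{relax}
\begin{array}{rl}
\tau_k(\mu)=\displaystyle\min_{\lambda,\phi}&\lambda(|x-y|^2)\\
\mbox{s.t.}&\lambda(x^\alpha)=\int x^\alpha\,\dd\mu,\quad\lambda(y^\alpha)=\phi(p_\alpha),\quad|\alpha|\leq2k,\\[2pt]
&\M_k(\lambda)\succeq0,\quad\M_k(\phi)\succeq0,\quad\M_{k-d_j}(u_j\cdot\phi)\succeq0,\quad j\leq s .
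\end{array}
\end{equation}
Here $\lambda$ and $\phi$ are linear functionals on $\R[x,y]_{2k}$ and $\R[\theta]_{2k}$, and the $\M$'s are their moment and localizing matrices. We study this program without modifying it.

\paragraph{Contribution}
Let $\varepsilon>0$ be small and put $L=\log(1/\varepsilon)$. The constants $C$ below depend on $d$ and on the description of $S$.

I. \emph{Extraction always succeeds} (Theorem \ref{th-extract}). If $k\geq L^C$, every feasible $\phi$ yields, by an explicit formula, a true mixture $\hat\nu$ with parameters within $1/L$ of $S$. Its moments up to a polylogarithmic degree reproduce the numbers $\phi(p_\alpha)$, with a relative error (measured against Gaussian $L^2$ norms) smaller than any power of $\varepsilon$. The usual way to turn pseudo-moments into a measure is to add noise to them, which creates an error of the size of a power of the noise. Here the noise in the means can be paid for exactly by lowering the covariances. Thus the non-identifiability of Gaussian mixtures \cite{Tei,NN} works in our favor.

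II. \emph{A polylogarithmic order suffices} (Theorem \ref{th-main}). If $\mu$ satisfies the sub-Gaussian moment bound \eqref{mom} and $k\geq L^C$, then the mixture extracted from any optimal solution satisfies
\[
W_2(\mu,\hat\nu)\,\leq\,(3+1/L)\sqrt{\tau(\mu)}+\varepsilon .
\]
This cannot be deduced from a convergence rate for the values $\tau_k$. Indeed, one may have $\tau_k=0$ and $\sqrt\tau\geq c/k$.

III. \emph{The rate is nearly parametric in every fixed dimension} (Theorem \ref{th-sample}). Let $\mu$ be any measure with finite second moment. Run \eqref{relax} at an order polylogarithmic in $N$ on the empirical moments of $N$ independent observations, clipped at radius $\log N$. Then
\[
\E\,W_2(\mu,\hat\nu)\,\leq\,\Big(3+\frac3{\log N}\Big)\sqrt{\tau(\mu)}+\frac{(\log N)^C}{\sqrt N}.
\]
The semidefinite program has polylogarithmic size. We assume neither a finite number of components, nor separation, nor that $\mu$ is a mixture. Stopping the hierarchy matters: for $d\geq5$, the exact solution of \eqref{exact} for the empirical measure can be at distance $cN^{-2/d}$ or more from $\mu$, even when $\mu\in\G(S)$. Moreover, in general neither the power of $N$ nor the need for an order at least $c\log(1/\varepsilon)$ can be improved (Proposition \ref{prop-lower}).

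\smallskip
The closest earlier results are those of \cite{Las,DLM} and \cite{WY}. Moment relaxations of optimal transport with two fixed marginals are studied in \cite{MN,DNP}. Other moment estimators have been analyzed for multivariate location mixtures \cite{DWYZ,TH}, and for a fixed number of components with unequal covariances \cite{Cov}. When $\mu$ is itself a mixture, nearly parametric Hellinger rates are known for likelihood methods \cite{GV,SG,HSW}. In that case what is new in III is that the relaxation \eqref{relax} attains such a rate. For arbitrary $\mu$, bounds with the factor $3$ are classical in total variation \cite{Yat}, where one uses that the distance is a norm. We know of no earlier bound of the form III in $W_2$, for any estimator.

The proof of II shows that the relaxation dominates, up to a very small error, a periodic version of the Gaussian-smoothed Wasserstein distance of \cite{GG} (see \cite{CN} for the relation of this distance to moments). It then shows that between two mixtures, a slight smoothing changes $W_2$ by a factor close to one. The first step combines rounding by squared polynomial kernels, as in \cite{FF}, with the dynamic formulation of transport \cite{BB}. Convolution is known to decrease the kinetic energy of a flow \cite[Section 8.1]{AGS}, and the point is that this fact has a sum-of-squares proof.

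\section{Notation, definitions and preliminary results}

\subsection{Notation and definitions}

The letters $C,c$ denote positive constants that depend only on $d$ and the $u_j$, and may change from line to line. The parameter $L$ is always larger than such a constant. We write $A\lesssim B$ for $A\leq L^CB$. A quantity is \emph{negligible}, written $\negl$, if its absolute value is at most $Ce^{-cL^2}$.

We put $r=1/L$, and $S_t$ is the closed $t$-neighborhood of $S$. The sets $S_r$ lie in a fixed compact set on which $\Sigma\succ0$. We write $\gamma_\sigma=\cN_{(0,\sigma^2\I)}$. For finite positive measures $a,b$, the total variation norm is $\|a-b\|_1$, and the Hellinger distance is given by $H(a,b)^2=\int(\sqrt{\dd a}-\sqrt{\dd b})^2$. Markov kernels increase neither of them. One has $H^2\leq\|a-b\|_1$, and $\|a-b\|_1\leq2H$ for probability measures.

\paragraph{Pseudo-moments}
A linear functional $\ell$ on $\R[w]_{2n}$ is called \emph{positive} if $\M_n(\ell)\succeq0$, that is, if it is nonnegative on squares. It then satisfies the Cauchy--Schwarz inequality, and by \cite[Proposition 3.6]{book},
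\begin{equation}\label{diag}
|\ell(w^\beta)|\,\leq\,\max\{\ell(1),\max_l\ell(w_l^{2i})\},\qquad|\beta|\leq2i\leq2n .
\end{equation}
In particular the feasible set of \eqref{relax} is compact. We call $\phi$ \emph{admissible of order $k$} if $\phi(1)=1$ and $\phi$ satisfies the semidefinite constraints in \eqref{relax}. It defines a linear functional $\nu_\phi$ on $\R[y]_{2k}$ by $\nu_\phi(y^\alpha)=\phi(p_\alpha)$.

Let $w_k(\mu,\nu)^2$ be the minimum of $\lambda(|x-y|^2)$ over the positive functionals $\lambda$ on $\R[x,y]_{2k}$ that agree with $\mu$ on $\R[x]_{2k}$ and with $\nu$ on $\R[y]_{2k}$. If $\nu\in\G(S)$ and $\tilde\mu$ has the same moments as $\mu$ up to degree $2k$, then
\begin{equation}\label{twin}
\sqrt{\tau_k(\mu)}\,\leq\,w_k(\mu,\nu)\,\leq\,W_2(\tilde\mu,\nu).
\end{equation}

\paragraph{Periodization}
Let $\T=\R^d/(4L\Z)^d$, with geodesic distance $|x-y|$ and diameter $D=2L\sqrt d$. The image on $\T$ of a measure $a$ is $\bar a$, and the same symbol is used for its density. We put $\oW(a,b)=W_2(\bar a,\bar b)$ and $\oH(a,b)=H(\bar a,\bar b)$. The Euclidean and geodesic distances agree on the ball $B_L=\{|x|\leq L\}$. So lifting an optimal coupling from $\T$ gives
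\begin{equation}\label{lift}
W_2(a,b)^2\,\leq\,\oW(a,b)^2+4\int_{|x|>L}|x|^2\,\dd(a+b).
\end{equation}
Mixtures in $\G(S_r)$ have negligible mass and second moment outside $B_L$. Hence for two such mixtures, periodization changes $W_2$, $H$ and $\|\cdot\|_1$ by negligible amounts.

\paragraph{Kantorovich duality}
We use the following standard facts \cite{Vil}. For a $D$-Lipschitz function $f_0$ on $\T$, let $f_t(z)=\min_x\{f_0(x)+|x-z|^2/(2t)\}$. This function is Lipschitz on $[0,1]\times\T$ and satisfies $\min f_0\leq f_t\leq f_0$. Almost everywhere, $|\nabla f_t|\leq D$ and $\partial_tf_t=-\frac12|\nabla f_t|^2$. For probability measures $a,b$ on $\T$,
\begin{equation}\label{dual}
\tfrac12W_2(a,b)^2\,=\,\max_{f_0}\Big\{\int f_1\,\dd b-\int f_0\,\dd a\Big\}.
\end{equation}
If $b$ has a density and $f_0$ is optimal, then $\int|\nabla f_1|^2\,\dd b=W_2(a,b)^2$.

\subsection{Three intermediate results}

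The first is a variant of the known fact that a Poincar\'e inequality bounds $W_2^2$ by the $\chi^2$ divergence.

\begin{lemma}\label{lem-WH}
Let $b=\bar\nu$ with $\nu\in\G(S_r)$, and let $a$ be any probability measure on $\T$. Then $W_2(a,b)\lesssim H(a,b)$. If $f_0$ is optimal in \eqref{dual} and $\int f_1\,\dd b=0$, then also $\|f_1\|_{L^2(a+b)}\lesssim H(a,b)$.
\end{lemma}

\begin{proof}
Let $g$ be Lipschitz on $\R^d$, and let $g_*$ be its Lebesgue average on the unit ball. For $\theta\in S_r$, the measures $\cN_\theta$ satisfy a uniform Poincar\'e inequality, and their densities are at least $c$ on that ball. Hence $|g_*-\int g\,\dd\cN_\theta|^2\leq C\,\mathrm{Var}_{\cN_\theta}(g)$, and so $\int(g-g_*)^2\,\dd\cN_\theta\leq C\int|\nabla g|^2\,\dd\cN_\theta$. Integrating in $\theta$ shows that $\nu$, and therefore $b$, satisfies a Poincar\'e inequality with constant $C$.

Write $W,H$ for the two distances. We get $\|f_1\|_{L^2(b)}\leq CW$. Since $|f_1|\leq D^2$, we also get $\|f_1\|_{L^2(a)}\leq CW+D^2H$. As $f_1\leq f_0$,
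\[
\tfrac12W^2\leq\int f_1\,\dd(b-a)\leq H\big(\|f_1\|_{L^2(a)}+\|f_1\|_{L^2(b)}\big)\leq H(CW+D^2H).
\]
Both claims follow.
\end{proof}

\begin{lemma}\label{lem-smooth}
There is a constant $C_0\geq3$ such that, with $\sigma=L^{-C_0}$, all $\nu,\nu'\in\G(S_r)$ satisfy
\begin{align*}
\oH(\nu,\nu')&\lesssim\oW(\nu,\nu')+e^{-2L},\\
\oW(\nu,\nu')&\leq\Big(1+\frac1{2L}\Big)\,\oW(\nu*\gamma_\sigma,\nu'*\gamma_\sigma)+L^Ce^{-2L}.
\end{align*}
\end{lemma}

\begin{proof}
Let $\rho,\rho'$ be the periodized densities. Put $\eta=\rho-\rho'$, $\omega=\rho+\rho'$, $\delta=\oH(\nu,\nu')$ and $W=\oW(\nu,\nu')$. By Lemma \ref{lem-WH} we may assume $\delta\geq e^{-2L}$.

\emph{Step 1: local bounds on the densities.} For $\theta\in S_r$, $y\in\R^d$, and $\zeta\in\C^d$ with $|\zeta|\leq1$, we have $|\cN_\theta(y+\zeta)|\leq\cN_\theta(y)e^{C|\zeta|(1+|y|)}$. Take $y\in[-2L,2L]^d$ and $|\zeta|\leq2\sqrt d/L$, and sum over the translates $y+z$, $z\in(4L\Z)^d$. If $C_1$ is large, the terms with $|y+z|>C_1L$ add up to less than $\cN_\theta(y)$, because $\cN_\theta(y)\geq e^{-CL^2}$. For the other terms the exponential factor is bounded. Thus
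\begin{equation}\label{complex}
|\rho(y+\zeta)|\leq C\rho(y),\qquad|\zeta|\leq2\sqrt d/L .
\end{equation}
By Cauchy's estimate, $|\nabla\log\rho|\leq CL$. The same bounds hold for $\rho'$ and $\omega$, and $\omega\leq C$.

\emph{Step 2: a pointwise bound on $\eta$.} Fix $y$ and let $Q=y+[-1/L,1/L]^d$. Since $\eta^2\leq2\omega(\sqrt\rho-\sqrt{\rho'})^2$, we have $\|\eta\|_{L^2(Q)}\leq C\delta\sqrt{\omega(y)}$. Let $q$ be the Taylor polynomial of $\eta$ at $y$ of degree $\lceil3L\rceil$. By \eqref{complex} and Cauchy's estimates on complex lines through $y$,
\[
|\eta-q|\leq C\,2^{-3L}\omega(y)\leq C\delta\sqrt{\omega(y)}\quad\mbox{on }Q .
\]
The Markov and Nikolskii inequalities on a cube have constants polynomial in the degree and in the inverse side length. They give $|q(y)|+|\nabla q(y)|\lesssim\|q\|_{L^2(Q)}$. Therefore
\begin{equation}\label{bern}
|\eta|+|\nabla\eta|\,\lesssim\,\delta\sqrt\omega\quad\mbox{on }\T .
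\end{equation}

\emph{Step 3: the first inequality.} The function $g=\eta/\omega$ satisfies $|g|+|\nabla g|\lesssim\delta\omega^{-1/2}$. Using the gradient bound if $|x-y|\leq1/L$, and the bound on $|g|$ otherwise, we obtain
\[
|g(x)-g(y)|\lesssim\delta\,|x-y|\,\big(\omega(x)^{-1/2}+\omega(y)^{-1/2}\big).
\]
Integrate against an optimal coupling and apply Cauchy--Schwarz. As $\int_\T(\rho+\rho')/\omega=(4L)^d$, this gives $\delta^2\leq\int g\eta\lesssim\delta W$. So $\delta\lesssim W$.

\emph{Step 4: smoothing.} Let $\sigma\leq1/L$. By Step 1 and \eqref{bern},
\[
|\eta(y+z)-\eta(y)|\lesssim|z|e^{CL|z|}\delta\sqrt{\omega(y)},\qquad|\rho'(y+z)-\rho'(y)|\lesssim|z|e^{CL|z|}\rho'(y).
\]
Hence $|\eta*\gamma_\sigma-\eta|\lesssim\sigma\delta\sqrt\omega$ and $|\rho'*\gamma_\sigma-\rho'|\lesssim\sigma\rho'$. Take $f_0$ as in Lemma \ref{lem-WH}, with $b=\rho$ and $a=\rho'$. Then $\int|f_1|\sqrt\omega\lesssim\delta$, and
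\[
\tfrac12W^2=\int f_1\eta-\int(f_0-f_1)\rho',\qquad0\leq\int(f_0-f_1)\rho'\leq\int f_1\eta\lesssim\delta^2 .
\]
Use the same $f_0$ in \eqref{dual} for the smoothed measures. Since $f_0-f_1\geq0$,
\[
\tfrac12\oW(\nu*\gamma_\sigma,\nu'*\gamma_\sigma)^2\geq\int f_1\,(\eta*\gamma_\sigma)-\int(f_0-f_1)(\rho'*\gamma_\sigma)\geq\tfrac12W^2-L^C\sigma\delta^2 ,
\]
with $C$ independent of $\sigma$. As $\delta\lesssim W$, it remains to take $C_0$ large.
\end{proof}

From now on $\sigma$ has this value. The last lemma says that an admissible functional only sees a small neighborhood of $S$. Its proof uses two devices from work on effective Positivstellens\"atze: Chebyshev expansions \cite{GKV}, and polynomial step functions of the constraints \cite{BM}.

\begin{lemma}\label{lem-sup}
Let $\phi$ be admissible of order $k$, and let $Q_R=[-R,R]^{d'}$.

(i) If $\deg q=n\leq k$, then $|\phi(q)|\leq(2n+2)^{d'}\max_{Q_R}|q|$.

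(ii) For every $A$ there is $C_A$ such that, if $\deg q\leq L^A$ and $k\geq L^{C_A}$, then $|\phi(q)|\leq L^{C_A}\max_{S_{r/2}}|q|$.
\end{lemma}

\begin{proof}
(i) Let $T_\beta(\theta)=\prod_lT_{\beta_l}(\theta_l/R)$ be a product of Chebyshev polynomials, with $|\beta|\leq k$. We have $1-T_j(t)^2=(1-t^2)U_{j-1}(t)^2$ and $R^2-\theta_l^2=u_1+\sum_{i\neq l}\theta_i^2$. By telescoping, $1-T_\beta^2=s_0+s_1u_1$, where $s_0,s_1$ are sums of squares and both terms have degree at most $2k$. So $\phi(T_\beta)^2\leq\phi(T_\beta^2)\leq1$. The Chebyshev expansion of $q$ has at most $(n+1)^{d'}$ terms, and its coefficients are bounded by $2^{d'}\max_{Q_R}|q|$.

(ii) Here the constants may depend on $A$. Normalize $\max_{S_{r/2}}|q|=1$. The set $S_{r/2}$ contains a ball of radius $r/2$. So Chebyshev's growth bound along lines gives $|q|\leq M:=(CL)^{\deg q}$ on $Q_R$.

Rescale the $u_j$ so that $|u_j|\leq1/2$ on $Q_R$. By Putinar's theorem \cite{Put}, each $1-u_j$, being positive on $S$, belongs to the quadratic module generated by $u_1,\ldots,u_s$. By the \L ojasiewicz inequality \cite[Section 2.6]{BCR}, there is $b=L^{-C}$ such that $\min_ju_j\leq-b$ on $Q_R\setminus S_{r/2}$.

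For $t\in[-1,1]$, let $h(t)$ be the probability that the average of $J$ independent signs of mean $t$ is at most $-b/2$. This is a polynomial of degree at most $J$, with values in $[0,1]$. Take $J=1+\lceil8b^{-2}\log M\rceil\lesssim1$. Hoeffding's inequality gives $h\leq1/M$ on $[0,1]$ and $h\geq1-1/M$ on $[-1,-b]$. By the Markov--Luk\'acs theorem,
\[
M^{-2}-h(t)^2=s_0(t)+t\,s_1(t)+(1-t)\,s_2(t),
\]
with sums of squares $s_i$ of degree at most $2J$. Substituting $t=u_j$ gives $\phi(h(u_j)^2)\leq M^{-2}$ if $k\geq L^C$.

Put $G_j=\prod_{i\leq j}(1-h(u_i))$, with $G_0=1$. Then
\[
q=qG_s+\sum_{j=1}^sqG_{j-1}h(u_j).
\]
We have $|qG_s|\leq1$ on $Q_R$, so $|\phi(qG_s)|\lesssim1$ by (i). Again by (i), $\phi(q^2G_{j-1}^2)\lesssim M^2$. So Cauchy--Schwarz gives $|\phi(qG_{j-1}h(u_j))|\lesssim1$ for each $j$.
\end{proof}

\section{Main results}

\subsection{Extracting a mixture without a rank condition}

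We first build a noise on the parameters that leaves Gaussian measures unchanged on average. For a symmetric matrix $V$, let $\chi(V)$ be a multiple of $\exp(-1/(1-4\|V-\I\|_F^2))$ if $\|V-\I\|_F<1/2$, and $0$ otherwise, with $\int\chi^2=1$. Put
\[
\Gamma_1(z,V)=\chi(V)\,\cN_{(0,V)}(z)^{1/2}.
\]
If $(z,V)$ has density $\Gamma_1^2$, then $\Delta=(L^{-2}z,-L^{-4}V)$ has density $\Gamma^2$, where $\Gamma\lesssim1$ is a rescaled copy of $\Gamma_1$. The probability that $|\Delta|>r/2$ is negligible. Since $\cN_{(0,tV)}*\cN_{(m,\Sigma-tV)}=\cN_{(m,\Sigma)}$ for small $t>0$,
\begin{equation}\label{reproduce}
\int\Gamma(\theta'-\theta)^2\,\cN_{\theta'}\,\dd\theta'\,=\,\cN_\theta,\qquad\theta\in S_r .
\end{equation}

Next we replace $\Gamma$ with a polynomial. The function $\chi$ is of Gevrey class $2$. The other factor of $\Gamma_1$ is holomorphic, with Gaussian decay, in a uniform complex neighborhood of $\R^d\times\mathrm{supp}\,\chi$. Hence $\|\partial^\beta\Gamma_1\|_{L^1}\leq C^{|\beta|+1}(|\beta|!)^2$, and so $|\widehat{\Gamma_1}(\zeta)|\leq Ce^{-c|\zeta|^{1/2}}$. In the Fourier inversion formula for $\Gamma_1$, keep the frequencies $|\zeta|\leq L^5$, and replace the exponential with its Taylor polynomial of degree $\lceil L^{10}\rceil$. The error is negligible on any ball of radius $CL^4$. Rescaling gives a real polynomial $P$, of degree at most $\lceil L^{10}\rceil$, such that
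\begin{equation}\label{P}
P(\theta'-\theta)^2=\Gamma(\theta'-\theta)^2+\negl,\qquad\theta,\theta'\in S_r .
\end{equation}

For $\phi$ admissible of order $k\geq\deg P$, the \emph{extracted mixture} is
\begin{equation}\label{extract}
\hat\nu=\frac1Z\int_{S_r}\phi\big(P(\theta'-\cdot)^2\big)\,\cN_{\theta'}\,\dd\theta',\qquad Z=\int_{S_r}\phi\big(P(\theta'-\cdot)^2\big)\,\dd\theta'.
\end{equation}
Its mixing density is nonnegative because $\M_k(\phi)\succeq0$.

\begin{thm}\label{th-extract}
Let Assumption \ref{ass} hold. For every $A\geq1$ there is $C_A$ such that the following is true if $L\geq C_A$ and $k\geq L^{C_A}$. For every admissible $\phi$ of order $k$ we have $Z>0$, so that $\hat\nu\in\G(S_{1/L})$. Moreover, every $G\in\R[y]$ of degree at most $L^A$ satisfies
\[
\Big|\nu_\phi(G)-\int G\,\dd\hat\nu\Big|\,\leq\,e^{-cL^2}\max_{\theta\in S_{1/L}}\|G\|_{L^2(\cN_\theta)} .
\]
\end{thm}

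\begin{proof}
Normalize the maximum to be $1$. Consider the two polynomials
\[
q(\theta)=\int G\,\dd\cN_\theta,\qquad\tilde q(\theta)=\int_{S_r}P(\theta'-\theta)^2q(\theta')\,\dd\theta'.
\]
Then $\phi(q)=\nu_\phi(G)$, and $\phi(\tilde q)$ is the integral of $G$ against the mixture \eqref{extract} before division by $Z$. Let $\theta\in S_{r/2}$. By Cauchy--Schwarz and \eqref{reproduce},
\[
\Big|\int_{\theta'\notin S_r}\Gamma(\theta'-\theta)^2q(\theta')\,\dd\theta'\Big|\leq\mathrm{Prob}(|\Delta|>r/2)^{1/2}\,\|G\|_{L^2(\cN_\theta)}=\negl .
\]
As $|q|\leq1$ on $S_r$, it follows from \eqref{reproduce} and \eqref{P} that $q-\tilde q$ is negligible on $S_{r/2}$. By Lemma \ref{lem-sup}(ii), $\phi(q-\tilde q)$ is negligible. The case $G=1$ gives $Z=1+\negl$, and the result follows.
\end{proof}

\subsection{Accuracy of a relaxation of polylogarithmic order}

We require of the input that
\begin{equation}\label{mom}
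\int x_l^{2i}\,\dd\mu\,\leq\,(L^2i)^i,\qquad1\leq l\leq d,\quad1\leq i\leq k .
\end{equation}
This holds for all $k$ if $\mu$ is supported on $B_L$. It also holds for all $k$ if $\mu$ is sub-Gaussian and $L$ exceeds a constant multiple of its sub-Gaussian norm.

\begin{thm}\label{th-main}
Let Assumption \ref{ass} hold. There are $C,\varepsilon_0>0$ with the following property. Let $0<\varepsilon\leq\varepsilon_0$, $L=\log(1/\varepsilon)$ and $k\geq L^C$. Let $\mu$ satisfy \eqref{mom}, and let $\hat\nu\in\G(S_{1/L})$ be extracted from any optimal solution of \eqref{relax}. Then for every $\nu\in\G(S)$,
\begin{equation}\label{stab}
W_2(\hat\nu,\nu)\leq(2+1/L)\,w_k(\mu,\nu)+\varepsilon,\qquad H(\hat\nu,\nu)\leq L^Cw_k(\mu,\nu)+\varepsilon .
\end{equation}
In particular,
\begin{equation}\label{oracle}
W_2(\mu,\hat\nu)\,\leq\,(3+1/L)\sqrt{\tau(\mu)}+\varepsilon .
\end{equation}
\end{thm}

The proof is in Section \ref{app-main}.

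\begin{remark}\label{rem}
(a) Let $\mu$ be any measure with finite second moment, and let $\mu^\circ$ be its image under the Euclidean projection onto $B_L$. We call this operation \emph{clipping}. The projection is $1$-Lipschitz and moves a mixture by a negligible amount, so
\begin{equation}\label{clip}
W_2(\mu^\circ,\nu)\leq W_2(\mu,\nu)+\negl,\qquad\nu\in\G(S).
\end{equation}
Thus if \eqref{relax} is run on $\mu^\circ$, then \eqref{stab} gives \eqref{oracle} for $\mu$, with $2\varepsilon$ in place of $\varepsilon$.

(b) One may prefer a finite mixture. By Carath\'eodory's theorem, some mixture in $\G(S_r)$ with at most $CL^{2d}$ components has the same Fourier coefficients on $\T$ as $\hat\nu$ at all frequencies $|\xi|\leq L$. The other coefficients have a negligible sum. So the two mixtures differ negligibly in $\|\cdot\|_1$, in $H$, and by Lemma \ref{lem-WH} in $W_2$.
\end{remark}

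\subsection{Empirical moments}

Let $X_1,\ldots,X_N$ be independent with law $\mu$. Take $\varepsilon=1/N$, so that $L=\log N$. Let $\mu_N$ be the empirical measure of the clipped observations.

\begin{thm}\label{th-sample}
Let Assumption \ref{ass} hold. There are $C,N_0$ such that the following is true for $N\geq N_0$, $k\geq(\log N)^C$, and every probability measure $\mu$ on $\R^d$ with finite second moment. There is a random variable $\mathcal E\geq0$ with
\[
\E\,\mathcal E^2\,\leq\,\frac{(\log N)^C\,k^d}{N}
\]
such that the mixture $\hat\nu\in\G(S_{1/L})$ extracted from any optimal solution of \eqref{relax}, with input $\mu_N$, satisfies
\[
W_2(\mu,\hat\nu)\,\leq\,\Big(3+\frac3{\log N}\Big)\sqrt{\tau(\mu)}+\mathcal E .
\]
If $\mu\in\G(S)$, then also $H(\mu,\hat\nu)\leq\mathcal E$.
\end{thm}

The proof is in Section \ref{app-sample}. The choice $k=\lceil(\log N)^C\rceil$ gives the bound announced in the introduction.

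\subsection{What cannot be improved}

\begin{proposition}\label{prop-lower}
(i) Suppose that $S$ contains a segment $\{(m,\Sigma+t\I):0\leq t\leq b\}$ with $b>0$. Then for every $k\geq1$, there are two mixtures in $\G(S)$ that have the same moments up to degree $2k$ and are at $W_2$-distance at least $e^{-Ck}$.

(ii) For every order $k$, there is $\mu$ satisfying \eqref{mom} with $\tau_k(\mu)=0$ and $\sqrt{\tau(\mu)}\geq c/k$.

(iii) If $S$ has at least two points, then every estimator based on $N$ observations has an expected $W_2$-error of at least $cN^{-1/2}$ for some $\mu\in\G(S)$.

(iv) Let $d\geq5$ and $S=\{(m,\I):|m|\leq1\}$. Let $\mu\in\G(S)$ have covariance matrix $\succ\I$. There is $c_\mu>0$ such that, with probability tending to one, every minimizer $\nu$ of $W_2(\mu_N,\cdot)$ over $\G(S)$ satisfies $W_2(\mu,\nu)\geq c_\mu N^{-2/d}$.
\end{proposition}

The proof is in Section \ref{app-lower}. In the setting of (iv), the relaxation is a better estimator than the problem it relaxes, by a power of $N$. That minimum Wasserstein estimators deteriorate with the dimension was conjectured in \cite[Section 5]{BJGR}.

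\section{The total variation case}

The total variation relaxation of \cite{DLM}, without regularization term, minimizes $\psi_+(1)+\psi_-(1)$. The unknowns are an admissible $\phi$ of order $k$ and two linear functionals $\psi_\pm$ on $\R[x]_{2k}$, subject to
\begin{equation}\label{relax-TV}
\begin{array}{c}
\psi_+-\psi_-=\mu-\nu_\phi\quad\mbox{on }\R[x]_{2k},\\[2pt]
0\preceq\M_k(\psi_+)\preceq\M_k(\mu),\qquad0\preceq\M_k(\psi_-)\preceq\M_k(\nu_\phi).
\end{array}
\end{equation}

\begin{thm}\label{th-TV}
Under the assumptions of Theorem \ref{th-main}, the mixture extracted from any optimal solution of this relaxation satisfies
\[
\|\mu-\hat\nu\|_1\,\leq\,(3+1/L)\inf_{\nu\in\G(S)}\|\mu-\nu\|_1+\varepsilon .
\]
Under the assumptions of Theorem \ref{th-sample} and with input $\mu_N$, the same bound holds with $\varepsilon$ replaced by a random variable $\mathcal E$ such that $\E\,\mathcal E^2\leq(\log N)^Ck^d/N$.
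\end{thm}

The proof is in Section \ref{app-TV}.

\section{Conclusion}

In a fixed dimension and for nondegenerate covariances, the hierarchy of \cite{Las} gives a good mixture long before its value is guaranteed to be informative. A relaxation of polylogarithmic order, followed by the formula \eqref{extract}, is accurate up to a factor $3+o(1)$ and an additive $\varepsilon$. On clipped data it attains the parametric rate up to logarithms. The price is a small enlargement of the parameter set.

We have not optimized the exponents of the logarithm, which grow with $d$, and we have not studied the numerical conditioning of \eqref{relax} or \eqref{extract}. We do not know whether the factor $3+o(1)$ in \eqref{oracle} can be lowered to $1+o(1)$ at a polylogarithmic order.

\section{Appendix}

\subsection{Proof of Theorem \ref{th-main}}\label{app-main}

For an entire function $F$, let $[F]_n$ be its Taylor polynomial at the origin, of total degree $n$. The first lemma says that composing a positive functional with this truncation almost preserves positivity.

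\begin{lemma}\label{lem-pos}
Let $\ell$ be a positive functional on $\R[w]_{2n}$, in at most $2d$ variables. Assume $\ell(1)\leq1$ and $\ell(w_l^{2i})\leq(L^2i)^i$ for all $l$ and $1\leq i\leq n$. Let $F$ be entire and real at real points, with $|F(w)|\leq Be^{B|w|}$ for some $B\geq1$. If $n\geq CB^2L^2$, then $\ell([F^2]_n)\geq-e^{-L^2}$.
\end{lemma}

\begin{proof}
Let $F_i$ be the homogeneous part of $F$ of degree $i$, and put $b_i=\ell(F_i^2)^{1/2}$. For $i\geq1$, Cauchy's estimate on the polydisc of radius $i/B$ bounds the coefficients of $F_i$ by $B(CB/i)^i$. There are at most $C^i$ of them. So \eqref{diag} gives $b_i\leq B(CBL/\sqrt i)^i$, and $b_0\leq B$. Hence $\sum_{i\leq n}2^ib_i\leq e^{CB^2L^2}$. By Cauchy--Schwarz,
\[
\ell\big(([F]_n)^2\big)-\ell([F^2]_n)=\sum_{i,j\leq n,\ i+j>n}\ell(F_iF_j)\leq2^{-n}\Big(\sum_{i\leq n}2^ib_i\Big)^2\leq e^{-L^2}.
\]
The first term on the left is nonnegative.
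\end{proof}

Let $K$ be the Fourier partial sum, over the frequencies $|\xi|\leq L/\sigma$, of the periodization of $\sqrt{\gamma_\sigma}$. The Fourier transform of $\sqrt{\gamma_\sigma}$ is a constant times $\sigma^{d/2}e^{-\sigma^2|\xi|^2}$, and its nontrivial periodic translates are negligible on $[-2L,2L]^d$. So $K$ is a real trigonometric polynomial, the moduli of its coefficients have sum $\lesssim1$, and
\[
K^2=\bar\gamma_\sigma+\negl\quad\mbox{on }\T .
\]
Fix $n=\lceil L^{A}\rceil$ with a large constant $A$. Then take $k\geq L^C$, with $C$ so large that $k\geq2n+2$ and that Theorem \ref{th-extract} applies in degree $n$. For $z\in\T$, define the polynomial $G_z=[K(z-\cdot)^2]_n$.

Taylor's formula gives, for real $x$,
\[
|G_z(x)-K(z-x)^2|\lesssim\frac{(2L|x|/\sigma)^{n+1}}{(n+1)!}.
\]
Let $a$ be a probability measure that satisfies \eqref{mom}; every mixture in $\G(S_r)$ does. The $L^2(a)$ norm of the right-hand side is at most $(CL^2/(\sigma\sqrt n))^{n+1}$, which is negligible if $A$ is large. So, uniformly in $z$,
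\begin{equation}\label{end1}
\int G_z\,\dd a=\overline{a*\gamma_\sigma}(z)+\negl,\qquad\|G_z\|_{L^2(a)}\lesssim1 .
\end{equation}
Together with Theorem \ref{th-extract}, this gives for every admissible $\phi$
\begin{equation}\label{end2}
\nu_\phi(G_z)=\overline{\hat\nu*\gamma_\sigma}(z)+\negl .
\end{equation}
Moreover, the polynomial $\theta\mapsto\int y_l^{2i}\,\dd\cN_\theta$ has nonnegative coefficients, so it is bounded by $(Ci)^i$ on $Q_R$. By Lemma \ref{lem-sup}(i),
\begin{equation}\label{ymom}
\nu_\phi(y_l^{2i})\leq(L^2i)^i,\qquad1\leq i\leq n .
\end{equation}

The next lemma turns a pseudo-coupling into a true transport between the smoothed marginals, with no loss in the cost beyond a negligible term.

\begin{lemma}\label{lem-flow}
Let $\lambda$ be a functional on $\R[x,y]_{2n}$ that satisfies the assumptions made on $\ell$ in Lemma \ref{lem-pos}. Let $a,b$ be probability densities on $\T$ such that, uniformly in $z$,
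\[
a(z)=\lambda(G_z(x))+\negl,\qquad b(z)=\lambda(G_z(y))+\negl .
\]
Then $W_2(a,b)^2\leq\lambda(|x-y|^2)+\negl$.
\end{lemma}

\begin{proof}
Put $\Lambda(F)=\lambda([F]_n)$, where the truncation acts on the variables $(x,y)$. This is a finite linear combination of derivatives at the origin, so it commutes with derivatives and integrals in parameters. For $t\in[0,1]$ and $z\in\T$, let $F_{t,z}(x,y)=K(z-(1-t)x-ty)$, and define
\[
\rho_t(z)=\Lambda(F_{t,z}^2),\qquad j_t(z)=\Lambda\big((y-x)F_{t,z}^2\big),\qquad E_t(z)=\Lambda\big(|y-x|^2F_{t,z}^2\big).
\]
These functions are smooth in $(t,z)$. We have $\rho_0=a+\negl$, $\rho_1=b+\negl$, and the exact identities
\begin{equation}\label{cont}
\partial_t\rho_t+\mathrm{div}\,j_t=0,\qquad\int_\T E_t=\lambda(|x-y|^2)\int_\T K^2 .
\end{equation}

Let $v\in\R^d$ with $|v|\leq D$. Each function $(v_l-y_l+x_l)F_{t,z}$ satisfies the growth bound of Lemma \ref{lem-pos} with some $B\lesssim1$ that does not depend on $n$. So that lemma applies if $A$ is large. Summing over $l$ gives
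\begin{equation}\label{sos}
|v|^2\rho_t(z)-2\,v\cdot j_t(z)+E_t(z)\,\geq\,-d\,e^{-L^2}.
\end{equation}

Let $f_0$ be optimal in \eqref{dual}, normalized by $\min f_0=0$, so that $0\leq f_t\leq D^2$. We use \eqref{cont}, and then \eqref{sos} with $v=\nabla f_t(z)$:
\begin{align*}
\tfrac12W_2(a,b)^2&=\int_\T f_1\rho_1-\int_\T f_0\rho_0+\negl\\
&=\int_0^1\!\!\int_\T\Big(\nabla f_t\cdot j_t-\tfrac12|\nabla f_t|^2\rho_t\Big)\,\dd z\,\dd t+\negl\\
&\leq\tfrac12\lambda(|x-y|^2)\int_\T K^2+\negl .
\end{align*}
Finally $\int_\T K^2=1+\negl$ and $\lambda(|x-y|^2)\leq4dL^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-main}]
Let $(\lambda,\phi)$ be optimal in \eqref{relax}. By \eqref{mom} and \eqref{end1}--\eqref{ymom}, Lemma \ref{lem-flow} applies to $\lambda$ and gives
\[
\oW(\mu*\gamma_\sigma,\hat\nu*\gamma_\sigma)\leq\sqrt{\tau_k(\mu)}+\negl .
\]
Let $\nu\in\G(S)$. The same lemma, applied to a functional that attains $w_k(\mu,\nu)$, gives
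\[
\oW(\mu*\gamma_\sigma,\nu*\gamma_\sigma)\leq w_k(\mu,\nu)+\negl .
\]
By the triangle inequality and \eqref{twin}, $\oW(\hat\nu*\gamma_\sigma,\nu*\gamma_\sigma)\leq2w_k(\mu,\nu)+\negl$. Both $\hat\nu$ and $\nu$ belong to $\G(S_r)$, so Lemma \ref{lem-smooth} yields
\[
\oW(\hat\nu,\nu)\leq(2+1/L)\,w_k(\mu,\nu)+L^Ce^{-2L},\qquad\oH(\hat\nu,\nu)\lesssim w_k(\mu,\nu)+e^{-2L}.
\]
Returning to $\R^d$ adds negligible terms. Since $\varepsilon=e^{-L}$, this proves \eqref{stab}. To get \eqref{oracle}, take $\nu$ optimal in \eqref{exact}. Then $w_k(\mu,\nu)\leq W_2(\mu,\nu)=\sqrt{\tau(\mu)}$, and the triangle inequality concludes.
\end{proof}

\subsection{Proof of Theorem \ref{th-sample}}\label{app-sample}

The relaxation sees $\mu_N$ only through its moments. We show that these are exactly the moments of a measure that is close to the population in Hellinger distance. The last step of the proof is the offset symmetrization of \cite{LRS}.

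\begin{lemma}\label{lem-twin}
Let $a$ be a probability measure on $B_L$, and let $a_N$ be the empirical measure of $N\geq2$ independent draws $Y_i$ from $a$. Let $\delta_N$ be the minimum of $H(\tilde a,a)$ over the probability measures $\tilde a$ on $B_L$ that have the same moments as $a_N$ up to degree $2k$. Then $\E\,\delta_N^2\leq Ck^d\log N/N$.
\end{lemma}

\begin{proof}
Let $\mathcal V=\R[x]_{2k}$. For $\ell\in\mathcal V^*$, let $h(\ell)$ be the infimum of $H(\tilde a,a)^2$ over the positive measures $\tilde a$ on $B_L$ that represent $\ell$. The function $H(\cdot,a)^2$ is convex and weakly lower semicontinuous, and $\ell$ fixes the mass of $\tilde a$. So a finite infimum is attained, and $h$ is convex and lower semicontinuous. By the Fenchel--Moreau theorem,
\[
\delta_N^2=\sup_{G\in\mathcal V}\{a_N(G)-h^*(G)\},\qquad h^*(G)=\sup_{\tilde a\geq0}\{\tilde a(G)-H(\tilde a,a)^2\}.
\]
If $G(x)>1$ for some $x\in B_L$, then adding a large point mass at $x$ to $a$ shows that $h^*(G)=+\infty$. So assume $G\leq1$ on $B_L$, and put $q=\max(G,-2)$. Choose $\tilde a=g^2a$, with $g=1+G/3$ where $G\geq-2$, and $g=0$ elsewhere. In both cases $Gg^2-(g-1)^2\geq q+q^2/4$. Thus $h^*(G)\geq a(q+q^2/4)$. Since $G\leq q$, we obtain with $\tilde q=q+q^2/8$
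\[
\delta_N^2\leq\sup_q\Big\{(a_N-a)(\tilde q)-\tfrac18(a_N+a)(q^2)\Big\}.
\]
Introducing an independent copy of the sample and independent uniform signs $\epsilon_i$ gives
\[
\E\,\delta_N^2\leq\frac2N\,\E\sup_q\Xi(q),\qquad\Xi(q)=\sum_{i=1}^N\Big(\epsilon_i\tilde q(Y_i)-\tfrac18q(Y_i)^2\Big).
\]

Condition on the sample. As $|\tilde q|\leq\frac98|q|$, we have $\E\,e^{\Xi(q)/6}\leq1$ for each $q$. Now classify the polynomials $G$ according to which of the inequalities $G(Y_i)\geq j/N$ hold, for $i\leq N$ and integers $-2N\leq j\leq N$. These are at most $4N^2$ half-spaces of $\mathcal V$, so there are at most $(4N^2+1)^{\dim\mathcal V}$ classes. Within a class each $q(Y_i)$ varies by at most $1/N$, so $\Xi(q)$ varies by at most $C$. Taking one representative in each class and using Jensen's inequality,
\[
\E\sup_q\Xi(q)\leq6\dim\mathcal V\,\log(4N^2+1)+C .
\]
Since $\dim\mathcal V\leq(2k+1)^d$, the lemma follows.
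\end{proof}

\begin{proof}[Proof of Theorem \ref{th-sample}]
Apply Lemma \ref{lem-twin} to $a=\mu^\circ$. It gives a probability measure $\tilde\mu$ on $B_L$, with the moments of $\mu_N$ up to degree $2k$, such that $H(\tilde\mu,\mu^\circ)=\delta_N$. Let $\nu$ be optimal in \eqref{exact} for $\mu$. We bound $W_2(\tilde\mu,\nu)$.

Write $\tilde\mu=a_1+a_2$ with $a_1=\min(\tilde\mu,(1+1/L)\mu^\circ)$. For numbers $t\geq(1+1/L)t'\geq0$ one has $t-t'\leq CL(\sqrt t-\sqrt{t'})^2$. So $\|a_2\|_1\leq CL\delta_N^2$.

Let $\Pi$ be the Markov kernel of an optimal coupling from $\mu^\circ$ to $\nu$, and put $\tilde\nu=a_1\Pi+a_2$. Moving $a_1$ by $\Pi$ and leaving $a_2$ in place shows that
\[
W_2(\tilde\mu,\tilde\nu)^2\leq(1+1/L)\,W_2(\mu^\circ,\nu)^2 .
\]
Since $\nu=\mu^\circ\Pi$, we also have
\[
H(\tilde\nu,\nu)\leq\|a_2\|_1^{1/2}+H(a_1,\mu^\circ)\leq2\|a_2\|_1^{1/2}+\delta_N\lesssim\delta_N .
\]
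Outside $B_L$ we have $\tilde\nu\leq2\nu$. So \eqref{lift} and Lemma \ref{lem-WH} give $W_2(\tilde\nu,\nu)\leq L^C\delta_N+\negl$. By \eqref{twin} and \eqref{clip},
\[
w_k(\mu_N,\nu)\leq W_2(\tilde\mu,\nu)\leq\Big(1+\frac1{2L}\Big)\sqrt{\tau(\mu)}+L^C\delta_N+\negl .
\]

The measure $\mu_N$ satisfies \eqref{mom}. Insert the last bound in \eqref{stab}, and note that $(2+1/L)(1+1/(2L))\leq2+3/L$. As $W_2(\mu,\hat\nu)\leq\sqrt{\tau(\mu)}+W_2(\nu,\hat\nu)$, the first claim holds with $\mathcal E=L^C\delta_N+2/N$. If $\mu\in\G(S)$, then $\nu=\mu$ and $\tau(\mu)=0$, and the second claim follows from the Hellinger bound in \eqref{stab}.
\end{proof}

\subsection{Proof of Theorem \ref{th-TV}}\label{app-TV}

Let the input $a$ satisfy \eqref{mom}, and let $(\psi_+,\psi_-,\phi)$ be optimal. Let $\tilde a$ be a measure with the moments of $a$ up to degree $2k$, and let $\nu\in\G(S)$. The Jordan decomposition of $\tilde a-\nu$ gives a feasible point of \eqref{relax-TV}. Hence $\psi_+(1)+\psi_-(1)\leq\|\tilde a-\nu\|_1$.

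By \eqref{relax-TV}, \eqref{mom} and \eqref{ymom}, Lemma \ref{lem-pos} applies to $\psi_\pm$. So the functions $z\mapsto\psi_\pm(G_z)$ are at least $-e^{-L^2}$. Their integrals over $\T$ are $\psi_\pm(1)\int K^2$. By \eqref{end1} and \eqref{end2}, their difference is $\overline{(\tilde a-\hat\nu)*\gamma_\sigma}+\negl$. The $L^1$ norm of this function is therefore at most $\|\tilde a-\nu\|_1+\negl$. If $\eta$ is the periodized density of $\hat\nu-\nu$, we get
\[
\|\eta*\gamma_\sigma\|_1\leq2\|\tilde a-\nu\|_1+\negl .
\]
Up to a negligible error, $\eta$ is a trigonometric polynomial with frequencies $|\xi|\leq L$. By Bernstein's inequality in $L^1$, $\|\eta*\gamma_\sigma-\eta\|_1\leq CL\sigma\|\eta\|_1+\negl$. As $\sigma\leq L^{-3}$,
\[
\|\hat\nu-\nu\|_1\leq(2+1/L)\,\|\tilde a-\nu\|_1+\negl .
\]
For the first claim, take $\tilde a=a=\mu$. For the second, take $a=\mu_N$ and $\tilde a=\tilde\mu$ as in Section \ref{app-sample}, and use $\|\tilde\mu-\nu\|_1\leq2\delta_N+\|\mu-\nu\|_1+\negl$. In both cases the triangle inequality concludes. \qed

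\subsection{Proof of Proposition \ref{prop-lower}}\label{app-lower}

(i) For $0\leq j\leq k+1$, put the weight $2^{-k}\binom{k+1}j$ at $t_j=jb/(k+1)$. The even and the odd indices define two mixtures. The moments of $\cN_{(m,\Sigma+t\I)}$ up to degree $2k$ are polynomials in $t$ of degree at most $k$, so the two mixtures share these moments. At a point $\xi$ with $|\xi|^2=k+1$, the difference of their characteristic functions has modulus
\[
2^{-k}e^{-\xi^T\Sigma\xi/2}(1-e^{-b/2})^{k+1}\geq e^{-Ck}.
\]
This modulus is at most $|\xi|$ times their $W_2$-distance.

(ii) Fix $\theta\in S$. An affine image $\mu$ of the product Gauss--Hermite rule with $(k+1)^d$ nodes has the moments of $\cN_\theta$ up to degree $2k$. So \eqref{mom} holds and $\tau_k(\mu)=0$. Every mixture in $\G(S)$ has density at most $C$. Hence at least half of its mass is at distance $c/k$ or more from the nodes.

(iii) Let $\nu_t=(1-t)\cN_\theta+t\cN_{\theta'}$, with $\theta\neq\theta'$ in $S$. For $t=\frac12+\frac14N^{-1/2}$, the $\chi^2$ divergence of $\nu_t$ from $\nu_{1/2}$ is at most $1/(4N)$. On the other hand, $W_2(\nu_t,\nu_{1/2})\geq W_1(\nu_t,\nu_{1/2})=\frac14N^{-1/2}W_1(\cN_\theta,\cN_{\theta'})$. Le Cam's two-point argument gives the claim.

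(iv) Here the constants may depend on $\mu$. With probability tending to one no observation is clipped, so we ignore clipping. Let $\phi$ be the law of the mean in a minimizer $\nu$, and put
\[
U(y)=\log\int e^{m\cdot y-|m|^2/2}\,\dd\phi(m).
\]
Let $Y=m+Y'$, where $m\sim\phi$ and $Y'$ is an independent standard Gaussian vector. Then $\nabla U(y)=\E[m\mid Y=y]$ and $\nabla^2U(y)=\mathrm{Cov}(m\mid Y=y)$. So $U$ is convex and $1$-Lipschitz. Its higher derivatives are conditional cumulants of $m$, and are bounded uniformly in $y$ and $\phi$.

Fix the sample. Couple $X\sim\mu_N$ optimally with $Y$, so that $X$ and $m$ are independent given $Y$. For $0\leq t\leq1$ the law of $Y-tm$ belongs to $\G(S)$. By optimality of $\nu$,
\[
0\leq\E[(X-Y)\cdot m]=\E[(X-Y)\cdot\nabla U(Y)],
\]
and therefore
\begin{equation}\label{breg}
\mu_N(U)-\nu(U)\geq\E\big[U(X)-U(Y)-\nabla U(Y)\cdot(X-Y)\big].
\end{equation}

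We have $W_2(\nu,\mu)\leq2W_2(\mu_N,\mu)\to0$ almost surely. So $\mathrm{Cov}(\phi)=\mathrm{Cov}(\nu)-\I\succeq c\,\I$ with probability tending to one. For $|y|\leq2$ the conditional law of $m$ is at least $e^{-5}\phi$, so that $\nabla^2U(y)\succeq c\,\I$. The integrand in \eqref{breg} is thus nonnegative, and it is at least $c\min(|X-Y|^2,1)$ when $|Y|\leq1$. The density of $Y$ is bounded above and below on the unit ball, and $X$ takes at most $N$ values. So with probability at least $c$ we have $|Y|\leq1$ and $|X-Y|\geq cN^{-1/d}$. Hence $\mu_N(U)-\nu(U)\geq cN^{-2/d}$.

It remains to replace $\mu_N$ with $\mu$. Let $(g_z)_{z\in\Z^d}$ be a smooth partition of unity, made of translates of one compactly supported function. The norm of $g_zU$ in the Sobolev space $W^{d,2}(\R^d)$ is at most $C(1+|z|)$, uniformly in $\phi$. Point evaluations are uniformly bounded on this Hilbert space. The variance bound for an average of independent Hilbert-valued variables then gives
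\[
\E\sup_\phi|\mu_N(U)-\mu(U)|\leq\frac C{\sqrt N}\sum_z(1+|z|)\,\mu(\mathrm{supp}\,g_z)^{1/2}\leq\frac C{\sqrt N}.
\]
For $d\geq5$ this is $o(N^{-2/d})$. As $U$ is $1$-Lipschitz, $W_2(\mu,\nu)\geq\mu(U)-\nu(U)\geq cN^{-2/d}$ with probability tending to one. \qed

\end{document}
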